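# On Network Alignment with Delays and Random Kernels: The Capacity Region for Three Unicast Sessions and a Gain from Time Variation for Four or More

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ganesan et al. (arXiv:1203.5915) showed that, for three unicast sessions with link delays, a Precoding Based Network Alignment (PBNA) scheme with block time varying local encoding kernels (LEKs) approaches rate 1/2 per session exactly when the conditions of Meng et al. (arXiv:1202.3405) hold. We consider acyclic networks with unit-rate terminals in which every source reaches every destination. The LEKs are drawn uniformly from $\mathbb F_{2^m}$, $m\to\infty$, and are known to the terminals. For three sessions we determine the whole capacity region, over all linear and nonlinear codes at the terminals. It is an explicit polytope that does not depend on the delays. It is the same whether the LEKs are time-invariant, redrawn in long blocks, or redrawn in every slot. With time-invariant LEKs it is attained by $\mathbb F_2$-linear precoders, while $\mathbb F_{2^m}$-linear precoders can fall short. For any $K\ge3$ sessions we give a necessary and sufficient condition for rate 1/2, in terms of a division ring generated by the interfering links. For every $K\ge4$ it yields a network in which LEKs redrawn in every slot support rate 1/2, although no code approaches this rate with time-invariant LEKs or long blocks.

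## I. INTRODUCTION

Network coding attains the capacity of multicast networks [1], and linear network codes have a convenient algebraic description [2]. For general demands linear codes are not sufficient [3], so there is interest in simple schemes whose rates can be predicted. Das et al. [5] proposed such a scheme for three unicast sessions. The intermediate nodes code at random, and the terminals apply the interference alignment of [4]. This approach is called Precoding Based Network Alignment (PBNA).

For instantaneous networks, Meng et al. [6] showed that PBNA approaches rate 1/2 per session iff none of nine *coupling relations* holds among the transfer functions. Graph-theoretic forms of these relations appear in [7], [8]. It is also shown in [8] that the best symmetric rate of *linear* precoding in an instantaneous network is 1/3, 2/5 or 1/2.

Delays were brought into PBNA in [9] by means of a Fourier transform. Ganesan et al. [10] combined the transform with block time varying local encoding kernels (LEKs), and proved that the resulting scheme is feasible under exactly the conditions of [6]. They left two questions open. Are these conditions sufficient with time-invariant LEKs? Can LEKs that vary in every slot succeed where block time varying LEKs fail? The later paper [11] reports a network in which only its time-varying scheme is feasible. Feasibility there refers to a prescribed throughput triple over a fixed number of symbol extensions, rather than to the limiting rate 1/2. We answer both questions for the limiting rate.

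*Definition 1:* Let the LEKs be drawn independently and uniformly from $\mathbb F_q$, $q=2^m$, and redrawn every $\tau$ slots. The case $\tau=1$ is the *fast regime*. The case $\tau\to\infty$ is the *slow regime*. It includes long blocks, as in [10], and time-invariant LEKs.

Our results concern acyclic networks with unit-rate terminals in which every source reaches every destination, with random LEKs known to the terminals and $q\to\infty$. They are as follows.

- For three sessions, we find the capacity region over all codes at the terminals, and show that it is the same in both regimes (Theorem 3). The theorem of [10] concerns one point of this region, one linear scheme and the slow regime.
- Time-invariant LEKs attain this region with $\mathbb F_2$-linear precoders. For $\mathbb F_q$-linear precoders and time-invariant LEKs, we give the exact condition for rate 1/2. It is strictly stronger than that of [6] (Proposition 1).
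- For $K\ge3$ sessions, we characterize rate 1/2 in the fast regime, where the transfer operators do not commute (Theorem 2).
- For every $K\ge4$, we give a network in which rate 1/2 is achievable in the fast regime and not in the slow one (Theorem 4). So the second question of [10] has answer "no" for three sessions and "yes" for four or more.

Several ideas are borrowed. Precoding over the prime field to gain diversity from a constant channel is due to Krishnamurthy and Jafar [12], in analogy with [13]. Sumset inequalities were used for alignment converses in [14], [15]. The slow half of Theorem 2, which we need for comparison, is a finite-field counterpart of the conditions studied there for constant Gaussian channels. Lemmas 1 and 3 use ideas from the theory of amenable division rings [16]. The bottleneck links in Lemma 5 are of the kind used in [7], [8].

Section II gives the model and the result of [6] that we use. Section III describes the scheme. Section IV proves the feasibility and capacity results, and Section V concludes.

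*Notations:* All fields have characteristic 2. Spans $\langle\cdot\rangle$ and dimensions are over $\mathbb F_2$ unless stated otherwise. For three sessions, $(i,j,k)$ denotes an ordering of $\{1,2,3\}$.

## II. BACKGROUND

### A. System Model

The network is a directed acyclic graph whose links carry one $\mathbb F_q$ symbol per slot. There are $K\ge3$ sessions $S_i\to T_i$. Source $S_i$ has one input link $s_i$, and destination $T_j$ has one output link $t_j$. We work in the line graph $\Gamma$. Its nodes are the links, and it has an arc $a=(u,v)$ whenever $\mathrm{head}(u)=\mathrm{tail}(v)$. No arc enters an $s_i$ or leaves a $t_j$. We assume that there is a path from every $s_i$ to every $t_j$.

Link $s_i$ carries the input $X_i^{(t)}$, and link $t_j$ carries the output $Y_j^{(t)}$. Every link $v$ other than the $s_i$ carries
$$Z_v^{(t)}=\sum_{a=(u,v)}\varepsilon_a^{(t)}Z_u^{(t-d_a)},$$
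where the integer $d_a\ge0$ is the delay of $v$. The LEKs $\varepsilon_a^{(t)}$ are drawn for all $t\in\mathbb Z$ as in Definition 1. The network is empty before time 0.

A code of length $N$ maps the message of each $S_i$ to a vector $X_i\in\mathbb F_q^N$, and $T_j$ decodes from its first $N$ outputs $Y_j$. The messages are independent and uniform. Encoders and decoders are arbitrary functions, and may depend on all the LEKs. Rates are measured in $\mathbb F_q$ symbols per slot.

*Definition 2:* A rate vector $R$ is *achievable* in a regime if there is a sequence of parameters $(N,q,\tau)$ in that regime, with $N,q\to\infty$, along which the following holds with probability tending to one: there is a code with rates at least $R_i-o(1)$ and error probability $o(1)$. The *capacity region* is the set of achievable vectors. PBNA is *feasible* if $(\frac12,\dots,\frac12)$ is achievable.

The capacity region is closed, by a diagonal argument. Hence infeasibility means that the symmetric capacity is strictly below 1/2.

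### B. Transfer Operators

In the fast regime, let $\Omega$ be the field of rational functions over $\mathbb F_2$ in the variables $\varepsilon_a^{(t)}$. Let $\sigma$ be the automorphism $\varepsilon_a^{(t)}\mapsto\varepsilon_a^{(t+1)}$, and write $\varepsilon_a=\varepsilon_a^{(0)}$. In the slow regime, let $\Omega=\mathbb F_2(\varepsilon_a:a\text{ an arc})$ and let $\sigma$ be the identity.

In both regimes, let $\mathcal D$ be the division ring of Laurent series $u=\sum_{d\ge d_0}u_dD^d$ over $\Omega$, with the rule $fD=D\sigma(f)$ for $f\in\Omega$. The *order* of $u\neq0$ is the least $d$ with $u_d\ne0$. Let $\mathcal A\subset\mathcal D$ be the ring of polynomials in $D$ whose coefficients are polynomials in the LEKs.

We identify $u$ with the $\mathbb Z\times\mathbb Z$ matrix that has entry $\sigma^t(u_d)$ in position $(t,t-d)$. This respects sums and products. Let $[u]_N$ be the submatrix on the indices $0,\dots,N-1$. For power series, $[uv]_N=[u]_N[v]_N$.

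The operator of an arc $a$ is $\varepsilon_aD^{d_a}$. The operator of a path is the product of those of its arcs, with later arcs on the left. Let $M(u,v)\in\mathcal A$ be the sum over all paths from $u$ to $v$, with $M(u,u)=1$, and put $M_{ij}=M(s_i,t_j)$. Distinct paths give distinct monomials, so $M_{ij}\neq0$. In the fast regime, and also for time-invariant LEKs,
$$Y_j=\sum_i[M_{ij}]_NX_i, \tag{1}$$
with the variables evaluated at the LEKs.

We normalize the operators by setting
$$\alpha_1=1,\quad \beta_1=M_{31}M_{32}^{-1}M_{12},\quad \alpha_i=\beta_1^{-1}M_{i1},\quad\beta_i=M_{1i}\quad(i\ge2),$$
$$G_{ij}=\beta_j^{-1}M_{ij}\alpha_i^{-1}.$$
Then $G_{i1}=G_{1i}=1$ for $i\ge2$, and $G_{32}=1$. Let $L$ be the division subring of $\mathcal D$ generated by the $G_{ij}$ with $i\ne j$.

### C. Review of the Conditions of [6]

Let $m(u,v)$ and $m_{ij}$ be the instantaneous transfer functions, that is, the slow-regime operators with $D=1$. For $K=3$ put
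$$p_{ijk}=\frac{m_{ji}m_{ik}}{m_{jk}},\qquad P_{ijk}=M_{ji}M_{jk}^{-1}M_{ik},\qquad \eta=\frac{p_{123}}{p_{132}}.$$
A *simple relation* is an identity $m_{ii}=p_{ijk}$. The *sum relation at $i$* is the identity $m_{ii}=p_{ijk}+p_{ikj}$. These are the nine coupling relations. They can be tested in polynomial time [7], [8].

*Theorem 1 ([6, Theorems 1–3]):* If no coupling relation holds, then $m_{ii}/p_{ijk}\notin\mathbb F_2(\eta)$ for every ordering $(i,j,k)$.

## III. PBNA USING ALIGNMENT PATTERNS

The scheme aligns interference inside $\mathcal D$, and then applies the resulting operators to random vectors. It uses neither a transform nor a cyclic prefix.

*Definition 3:* A *pattern* is a tuple $(V_1,\dots,V_K)$ of finite-dimensional $\mathbb F_2$-subspaces of $\mathcal D$ such that, for every $j$,
$$M_{jj}V_j\cap\mathcal I_j=\{0\},\qquad\text{where }\ \mathcal I_j=\sum_{i\ne j}M_{ij}V_i .$$
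Its *load* at $T_j$ is $\dim V_j+\dim\mathcal I_j$.

Suppose that a finite list of patterns has total dimension $n_i$ at each $S_i$ and total load at most $n$ at each $T_j$. We associate with it the vector $(n_1,\dots,n_K)/n$. Let $\mathcal T$ be the closure of the set of these vectors. Lists can be repeated and concatenated, so $\mathcal T$ is convex. It contains 0 and the unit vectors.

*Lemma 1:* For every finite $\mathcal S\subset\mathcal A$ and $\delta>0$, there is a nonzero finite-dimensional subspace $W\subset\mathcal A$ with $\dim\sum_{s\in\mathcal S}sW\le(1+\delta)\dim W$.

*Proof:* Write the members of $\mathcal S$ as sums of terms $\nu D^d$ with $\nu$ a monomial, and let $r$ bound every $d$ and $\deg\nu$. Fix $n$. Let $\Xi$ be the finite set of variables that occur in the monomials $\sigma^{b+d}(\nu)$, $0\le b<n$. Let $W$ have as basis the elements $D^b\mu$, where $0\le b<n$ and $\mu$ is a monomial in $\Xi$ with all exponents below $\ell$. Since
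$$\nu D^d\cdot D^b\mu=D^{b+d}\sigma^{b+d}(\nu)\mu,$$
the ratio of the two dimensions is at most $(1+r/n)(1+r/\ell)^{|\Xi|}$. Choose $n$ large, and then $\ell$. ∎

*Lemma 2:* Every point of $\mathcal T$ is achievable. In the fast regime, $\mathbb F_q$-linear precoders suffice. In the slow regime, time-invariant LEKs and $\mathbb F_2$-linear precoders suffice.

*Proof:* Put $\mathbb F=\mathbb F_q$ in the fast regime and $\mathbb F=\mathbb F_2$ in the slow regime, where we keep the LEKs fixed. Take a list with parameters $n_i,n$. After multiplying on the right by a power of $D$, we may assume that every $V_i$ consists of power series.

Fix $N$ and let $q\to\infty$. Only finitely many rational functions occur below. By the Schwartz–Zippel lemma, with probability tending to one all of them are defined at the LEKs, and those that are nonzero take nonzero values. We work on this event.

We claim that there is a constant $c$, independent of $N$, with the following property. If $u_1,\dots,u_s$ is a basis of one of the spaces $U=M_{jj}V_j\oplus\mathcal I_j$, then every nontrivial $\mathbb F$-combination of the evaluated matrices $[u_b]_N$ has rank at least $N-c$.

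In the slow regime such a combination is $[u]_N$ for one of the finitely many nonzero $u\in U$. Its rank is at least $N$ minus the order of $u$, which proves the claim.

In the fast regime, change the basis over $\mathbb F_2$ so that, for each $d$, the lowest coefficients $g_1,\dots,g_p$ of the basis elements of order $d$ are $\mathbb F_2$-independent. In a nontrivial combination, let $d$ be the least order that occurs. The matrix vanishes above its $d$-th subdiagonal. On that subdiagonal, its entry in row $t$ is the value of $\sum_b\gamma_b\sigma^t(g_b)$, for a fixed nonzero $\gamma\in\mathbb F_q^p$.

Choose $w$ so that shifts of the $g_b$ by amounts at least $w$ apart involve disjoint sets of variables. If $t_1,\dots,t_p$ are pairwise at least $w$ apart, then $\det(\sigma^{t_a}g_b)_{a,b}$ is a nonzero rational function. This follows by induction, on expanding along the last row, because $\mathbb F_2$-independent functions remain independent over a field of rational functions in other variables. These determinants take nonzero values, so the entries in rows $t_1,\dots,t_p$ cannot all vanish. Among any $pw$ rows, some $p$ are congruent modulo $w$. The subdiagonal therefore has fewer than $pw$ zeros, and the rank is at least $N-d-pw$. This proves the claim.

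Now take $r$ copies of the list. Give each pattern in each copy its own independent uniform vector $z\in\mathbb F_q^N$. For each $v$ in a basis of $V_i$, source $S_i$ sends one symbol of $\mathbb F$ along the direction $[v]_Nz$.

Choose the basis of $U$ to consist of $M_{jj}$ times the basis of $V_j$, together with a basis of $\mathcal I_j$. By (1), $T_j$ can decode if the corresponding vectors $[u_b]_Nz$, taken over all patterns and copies, are independent over $\mathbb F$. There are at most $rn$ of them. By the claim, a fixed nontrivial combination vanishes with probability at most $q^{-(N-c)}$. So some destination fails with probability at most $K|\mathbb F|^{rn}q^{-(N-c)}$. For $q>K$ this is below one when
$$r=\left\lfloor\frac{(N-c-1)\log q}{n\log|\mathbb F|}\right\rfloor .$$
Hence some choice of the vectors $z$ gives a zero-error code. Its rates $rn_i\log|\mathbb F|/(N\log q)$ approach $n_i/n$ as $q\to\infty$ and then $N\to\infty$. ∎

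*Lemma 3:* If $G_{jj}\notin L$ for every $j$, then $(\frac12,\dots,\frac12)\in\mathcal T$.

*Proof:* Apply Lemma 1 to the set of all $M_{ij}$. Put $U_i=\alpha_iW$ and
$$E_j=\sum_{i\ne j}G_{ij}U_i=\beta_j^{-1}\sum_{i\ne j}M_{ij}W .$$
Then $\dim U_i=\dim W$ and $\dim E_j\le(1+\delta)\dim W$.

Let $z_1,\dots,z_p$ be a basis of the left $L$-vector space spanned by all the $U_i$. This space contains every $E_j$. For an $\mathbb F_2$-subspace $U$ of it, let $U^{[\lambda]}\subset L$ be the set of coefficients of $z_\lambda$ in the elements of $U\cap(Lz_1+\dots+Lz_\lambda)$. Then
$$\dim U=\sum_\lambda\dim U^{[\lambda]},\qquad G_{ij}U_i^{[\lambda]}\subset E_j^{[\lambda]}\quad(i\ne j).$$

For each $\lambda$ put $V_i=\alpha_i^{-1}U_i^{[\lambda]}$. At $T_j$, the interference lies in $\beta_jE_j^{[\lambda]}\subset\beta_jL$, and the desired signal lies in $\beta_jG_{jj}L$. These spaces meet only in 0, because $G_{jj}\notin L$. We thus have $p$ patterns, of total dimension $\dim W$ at each source and total load at most $(2+\delta)\dim W$ at each destination. Let $\delta\to0$. ∎

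## IV. FEASIBILITY OF PBNA AND THE CAPACITY REGION

### A. Any Number of Sessions

For the converses, identities in $\mathcal D$ must be transferred to channel matrices. Let $a,b\in\mathcal A$ be nonzero. Lemma 1 with $\delta<1$ gives $aW\cap bW\ne\{0\}$, so $\mathcal A$ is a right Ore domain. The fractions $ab^{-1}$ therefore form a division ring $\mathcal Q\subset\mathcal D$. It contains $L$ and all the $G_{ij}$.

Along a sequence as in Definition 2, let $\mathcal M$ be the ring of sequences of $N\times N$ matrices over $\mathbb F_q$, modulo the sequences of rank $o(N)$.

*Lemma 4:* Let $R$ be achievable. Then values of the LEKs, and codes for them as in Definition 2, can be fixed so that there is a ring homomorphism $\rho:\mathcal Q\to\mathcal M$ taking each $M_{ij}$ to the class of the channel matrix from $S_i$ to $T_j$.

*Proof:* Enumerate the nonzero polynomials in $\Omega$ as $g_1,g_2,\dots$. Let $\phi_b$ be the fraction of times $0\le t<N$ at which $g_b$, evaluated at the LEKs shifted to time $t$, is zero. Its expectation is at most $\deg g_b/q$, so the expectation of $\sum_b2^{-b}\phi_b$ tends to zero. We can therefore fix LEKs that admit the required codes and for which every $\phi_b\to0$.

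In the fast regime, let $\rho(u)$ be the class of the evaluated matrix $[u]_N$, for $u\in\mathcal A$. In the slow regime, send $\varepsilon_a$ to $\mathrm{diag}(\varepsilon_a^{(0)},\dots,\varepsilon_a^{(N-1)})$, and send $D$ to the shift matrix. These commute up to rank $N/\tau+1=o(N)$. In both cases we obtain a homomorphism on $\mathcal A$ that takes $M_{ij}$ to the channel matrix.

If $u\ne0$ has order $d$, then $\rho(u)$ is represented by matrices that vanish above the $d$-th subdiagonal and have $o(N)$ zeros on it. They have rank $N-o(N)$, so $\rho(u)$ is a unit. By the universal property of Ore fractions, $\rho$ extends to $\mathcal Q$. ∎

Write $h(\cdot)=H(\cdot)/(N\log q)$. For $a\in\mathcal Q$ and a random vector $X$, define $aX$ using any representative of $\rho(a)$. A change of rank $o(N)$ in a matrix changes each normalized joint entropy by $o(1)$. So identities in $\mathcal Q$ may be used freely inside $h$, at a cost of $o(1)$.

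Let $J_j=\sum_{i\ne j}M_{ij}X_i$ be the interference at $T_j$. Fano's inequality gives
$$h(X_j\mid Y_j)=o(1),\qquad h(X_j)\ge h(Y_j)-h(J_j)\ge R_j-o(1). \tag{2}$$

*Theorem 2:* Let $K\ge3$. In either regime, PBNA is feasible iff $G_{jj}\notin L$ for every $j$. When it is feasible, the precoders of Lemma 2 suffice.

*Proof:* *If Part:* Combine Lemmas 2 and 3.

*Only If Part:* Let every $R_j=1/2$. For $i\neq j$, (2) gives
$$\tfrac12-o(1)\le h(X_i)\le h(J_j)+o(1)\le\tfrac12+o(1).$$
Hence $h(X_i)\to1/2$, $h(J_j)\to1/2$ and $h(Y_j)\to1$.

For sequences of random vectors, write $U\preceq X$ if $h(U'+X')\le h(X)+o(1)$, where $U',X'$ are independent copies of $U,X$. This relation has four properties.

(i) It is preserved when both sides are multiplied by a nonzero $a\in\mathcal Q$.

(ii) If $U\preceq X$ and $h(U)-h(X)\to0$, then $X\preceq U$.

(iii) It is transitive. This follows from the entropic Ruzsa triangle inequality [17], which in characteristic 2 states that $H(U+X)+H(Y)\le H(U+Y)+H(Y+X)$ for independent $U,X,Y$.

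(iv) If $X\preceq X$, $U\preceq X$ and $V\preceq X$, then $U+V\preceq X$, whatever the joint distribution of $(U,V)$.

To prove (iv), take copies $X',X''$ of $X$ that are independent of each other and of $(U,V)$. By data processing,
$$\begin{aligned}H(U+V+X')-H(X'+X'')&\le I(U,V;\,U+V+X'+X'')\\&\le I(U,V;\,U+X',V+X'')\\&\le H(U+X')+H(V+X'')-2H(X).\end{aligned}$$
The last expression is $o(N\log q)$, and $h(X'+X'')\le h(X)+o(1)$. This proves (iv).

Put $\tilde X_i=\alpha_iX_i$ and $X=X_1$. For distinct $i,l,j$, independence gives $h(M_{ij}X_i+M_{lj}X_l)\le h(J_j)+o(1)$. Therefore
$$G_{ij}\tilde X_i\preceq G_{lj}\tilde X_l. \tag{3}$$
Taking $j=2$ and $\{i,l\}=\{1,3\}$ gives $X\preceq\tilde X_3\preceq X$. Taking $j=1$ then gives $X\preceq\tilde X_i\preceq X$ for every $i$. Taking $l=1$ gives $G_{ij}X\preceq G_{ij}\tilde X_i\preceq X$ for distinct $i,j\ge2$.

Let $\Sigma=\{a\in\mathcal Q:aX\preceq X\}$. It contains 0, 1 and every $G_{ij}$ with $i\ne j$. It is closed under products by (i) and (iii), under inverses by (i) and (ii), and under sums by (iv). So $L\subset\Sigma$.

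Suppose that $G_{jj}\in L$. Then every term of $\beta_j^{-1}Y_j=\sum_iG_{ij}\tilde X_i$ is $\preceq X$. By (iv), so is the sum. Thus $h(Y_j)\le1/2+o(1)$, which is a contradiction. ∎

The same argument decides what $\mathbb F_q$-linear precoding can do when the LEKs never change.

*Proposition 1:* With time-invariant LEKs and $\mathbb F_q$-linear precoders, PBNA is feasible iff no $G_{jj}$ lies in the field $L'$ generated by $L$ and $\Omega$ in the slow regime. For $K=3$, this can fail even though no coupling relation holds.

*Proof:* For necessity, note that $X$ is uniform on an $\mathbb F_q$-subspace, and that each $\rho(\varepsilon_a)$ is a scalar matrix. So $\varepsilon_a\in\Sigma$, and hence $L'\subset\Sigma$. The proof of Theorem 2 then applies.

For sufficiency, take all spans and dimensions in Section III over $\Omega$, and replace $L$ by $L'$. In Lemma 1, take $W$ to be the $\Omega$-span of $1,D,\dots,D^{n-1}$. The proof of Lemma 3 is unchanged, since $\mathcal D$ is commutative and $\Omega\subset L'$. In Lemma 2, take $\mathbb F=\mathbb F_q$. Each space $U$ has an $\Omega$-basis whose elements have distinct orders, which gives the rank claim. The finitely many $\Omega$-linear relations that are used survive evaluation, and the rest of the proof is the same.

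Finally, join each $S_i$ to each $T_j$ by a separate link. Give the link $S_2\to T_3$ delay 2, and all other links delay 1. The $m_{ij}$ are monomials in disjoint variables, so no coupling relation holds. But $G_{23}$ is a nonzero element of $\Omega$ times $D$. Thus $L'=\Omega(D)$, which contains every $G_{jj}$. ∎

### B. Three Sessions

The coupling relations are identities between commuting polynomials. The next lemma shows that they remain true, with the factors in the right order, when the LEKs change in every slot.

*Lemma 5:* Let $K=3$. In either regime the following hold.

(a) For $\gamma,\gamma'\in\mathbb F_2$, we have $M_{ii}=\gamma P_{ijk}+\gamma'P_{ikj}$ iff $m_{ii}=\gamma p_{ijk}+\gamma'p_{ikj}$.

(b) If no coupling relation holds, then $G_{jj}\notin L$ for every $j$.

*Proof:* Here $L=\mathbb F_2(G_{23})$. In the slow regime, the substitution $\varepsilon_a\mapsto\varepsilon_aD^{d_a}$ embeds the field $\Omega$ in $\mathcal D$ and takes $m_{ij}$ to $M_{ij}$. This gives (a). The substitution takes
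$$\eta^{-1},\quad m_{11}/p_{132},\quad m_{22}/p_{231},\quad m_{33}/p_{312}$$
to $G_{23},G_{11},G_{22},G_{33}$, respectively. So (b) follows from Theorem 1.

Now consider the fast regime. Let $\pi$ be the substitution $\varepsilon_a^{(t)}\mapsto\varepsilon_a$, defined on fractions whose denominators it does not annihilate. Since $\pi\sigma=\pi$, it extends to a homomorphism from the ring of Laurent series with such coefficients to the slow-regime ring $\mathcal D$. The lowest coefficient of $M_{ij}$ has nonzero image, so $\pi$ is defined on $M_{ij}^{\pm1}$. This proves the "only if" direction of (a).

If $G_{jj}\in L$, then $g(G_{23})G_{jj}=f(G_{23})$ for some coprime $f,g\in\mathbb F_2[x]$. Apply $\pi$. By coprimality, $f$ and $g$ do not both vanish at $\pi(G_{23})$, and hence $g$ does not. So $\pi(G_{jj})\in\mathbb F_2(\pi(G_{23}))$, and (b) follows from the slow regime.

It remains to prove the "if" direction of (a). We use the following standard fact.

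(F) Let $\mathcal U$ be a set of nodes of $\Gamma$, and let $t,t'$ be two output links. If $m(u,t)m(u',t')=m(u,t')m(u',t)$ for all $u,u'\in\mathcal U$, then a single node $g$ meets every path from $\mathcal U$ to $\{t,t'\}$. Consequently $M(u,t)=M(g,t)M(u,g)$ and $M(u,t')=M(g,t')M(u,g)$ for $u\in\mathcal U$.

Indeed, by the Lindström–Gessel–Viennot lemma, each of these $2\times2$ determinants is a sum of distinct monomials, one for each pair of node-disjoint paths. So there is no such pair, and Menger's theorem gives $g$.

**Case 1:** $m_{ii}=p_{ijk}$. Apply (F) to $\{s_i,s_j\}$ and $t_i,t_k$. Substituting the four factorizations gives $P_{ijk}=M(g,t_i)M(s_i,g)=M_{ii}$.

**Case 2:** The sum relation holds, say at $i=1$. Fix a topological order of $\Gamma$ that starts with $s_1$. Let $e$ be the last node common to all paths from $s_3$ to $\{t_1,t_2\}$. Let $f$ be the last node common to all paths from $s_2$ to $\{t_1,t_3\}$. By the symmetry between sessions 2 and 3, we may assume that $e$ is not later than $f$. Write $m_j(v)=m(v,t_j)$, and put
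$$x=\frac{m_{31}}{m_{32}}=\frac{m_1(e)}{m_2(e)},\qquad y=\frac{m_{21}}{m_{23}}=\frac{m_1(f)}{m_3(f)} .$$
The relation reads $m_{11}+xm_{12}+ym_{13}=0$.

Let $\Phi$ be the field generated by the LEKs on arcs whose tail is later than $e$. Each $m_j(e)$ is a linear form over $\Phi$ in the LEKs on the arcs leaving $e$. The forms $m_1(e)$ and $m_2(e)$ are not proportional. Otherwise (F), applied to the successors of $e$, would give a later node common to all paths from $s_3$ to $\{t_1,t_2\}$. In particular $x\notin\Phi$. The same reasoning applies to $m_1(f)$ and $m_3(f)$.

Let $\mathcal Z$ consist of $e$ and all later nodes. It contains $t_1,t_2,t_3$. Call $v\in\mathcal Z$ an *entry* if some path from $s_1$ first meets $\mathcal Z$ at $v$. Let $C(v)$ be the sum of the operators of such paths, ended at $v$. Then
$$M_{1j}=\sum_{v\text{ an entry}}M(v,t_j)C(v). \tag{4}$$
The instantaneous versions of the $C(v)$ have disjoint sets of monomials, and involve no arc with tail in $\mathcal Z$. They are therefore linearly independent over the field generated by the LEKs on those arcs. Hence every entry $v$ satisfies
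$$m_1(v)+xm_2(v)+ym_3(v)=0. \tag{5}$$

Suppose that $e=f$. At $v=e$ the left side of (5) equals $m_1(e)\ne0$, so $e$ is not an entry. For every entry $v$ we then have $m_j(v)\in\Phi$, and (5) becomes
$$m_1(v)\,m_2(e)m_3(e)=m_1(e)\big(m_2(v)m_3(e)+m_3(v)m_2(e)\big).$$
The linear form $m_1(e)$ divides neither $m_2(e)$ nor $m_3(e)$. So $m_1(v)=0$ for every entry. This gives $m_{11}=0$, which is impossible.

Thus $e$ is earlier than $f$, and $y\in\Phi$. Put
$$A=M_{31}M_{32}^{-1}=M(e,t_1)M(e,t_2)^{-1},\qquad B=M_{21}M_{23}^{-1}=M(f,t_1)M(f,t_3)^{-1}.$$
We show that every entry satisfies
$$M(v,t_1)=A\,M(v,t_2)+B\,M(v,t_3). \tag{6}$$

If $v=e$, then (5) gives $m_3(e)=0$. So there is no path from $e$ to $t_3$, and (6) holds.

If $v\ne e$, then $x\notin\Phi$ forces $m_2(v)=0$ and $m_1(v)m_3(f)=m_3(v)m_1(f)$. Apply (F) to $\{v,f\}$ and $t_1,t_3$. The resulting node $g$ satisfies $B=M(g,t_1)M(g,t_3)^{-1}$, and hence $M(v,t_1)=B\,M(v,t_3)$. Since $M(v,t_2)=0$, (6) holds.

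Equations (4) and (6) give $M_{11}=AM_{12}+BM_{13}=P_{132}+P_{123}$. ∎

*Theorem 3:* Let $K=3$, with arbitrary link delays. The capacity region is the same in the fast and slow regimes. If a simple relation holds, it is
$$\{R\ge0:\ R_1+R_2+R_3\le1\}.$$
Otherwise it is the set of $R\ge0$ such that
$$R_j+R_k\le1\quad\text{for all }j\ne k, \tag{7}$$
$$R_i+2R_j+2R_k\le2\quad\text{for each }i\text{ at which the sum relation holds}. \tag{8}$$
The region is attained by the precoders of Lemma 2, and in particular with time-invariant LEKs.

*Proof:* *Outer bound:* We use Lemma 4 and (2). Say that $U$ *determines* $V$ if $h(V\mid U)=o(1)$.

Given $X_i$, the output $Y_j$ determines $X_j$, and then $X_k$. By independence of the inputs, $h(X_j)+h(X_k)\le1+o(1)$. This gives (7).

If $m_{ii}=p_{ijk}$, then Lemma 5(a) gives
$$Y_i=M_{ji}M_{jk}^{-1}J_k+M_{ki}X_k .$$
So $Y_k$ determines, in turn, $X_k$, $J_k$, $Y_i$, $X_i$ and $X_j$. The sum rate is therefore at most one.

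If the sum relation holds at $i$, then Lemma 5(a) gives
$$Y_i=M_{ji}M_{jk}^{-1}J_k+M_{ki}M_{kj}^{-1}J_j .$$
So the pair $(J_j,J_k)$ determines $X_i$, and then $X_j$ and $X_k$. By (2), $h(J_j)\le1-R_j+o(1)$, and likewise for $k$. Hence $R_1+R_2+R_3\le2-R_j-R_k$, which is (8).

*Inner bound:* We show that the stated region lies in $\mathcal T$. Every $R\ge0$ with sum at most one does. So assume that no simple relation holds, and that $\theta=R_1+R_2+R_3-1$ is positive.

Let $\mathcal B$ be the set of indices at which the sum relation holds. Put $c_i=2$ for $i\in\mathcal B$ and $c_i=1$ otherwise, and let $n=c_1+c_2+c_3-1$. Conditions (7) and (8) say exactly that $R_i\ge c_i\theta$ for every $i$. With $e_i$ the unit vectors,
$$R=n\theta\cdot\frac cn+\sum_i(R_i-c_i\theta)e_i ,$$
and the weights are nonnegative and add up to one. It therefore suffices to show that $c/n\in\mathcal T$.

We use three kinds of pattern. By Lemma 5(a), $M_{ii}\neq P_{ijk}$ for every ordering, and $M_{ii}\notin\langle P_{ijk},P_{ikj}\rangle$ when $i\notin\mathcal B$.

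*Pair $\{i,j\}$.* Take $V_i=\langle1\rangle$, $V_j=\langle M_{jk}^{-1}M_{ik}\rangle$ and $V_k=0$. The conditions at $T_i$ and $T_j$ are $M_{ii}\ne P_{ijk}$ and $M_{jj}\ne P_{jik}$, and both hold. The loads at $(T_i,T_j,T_k)$ are $(2,2,1)$.

*Star at $i\notin\mathcal B$.* Take $V_i=\langle1\rangle$, $V_j=\langle M_{jk}^{-1}M_{ik}\rangle$ and $V_k=\langle M_{kj}^{-1}M_{ij}\rangle$. At $T_i$ the interference is $\langle P_{ijk},P_{ikj}\rangle$, which does not contain $M_{ii}$. At $T_j$ it is $\langle M_{ij}\rangle$, and the condition is again $M_{jj}\neq P_{jik}$. Destination $T_k$ is symmetric. The loads are at most $(3,2,2)$.

*Chain, for $\mathcal B=\{i\}$.* Take
$$V_i=\langle P_{ijk}^{-1},P_{ikj}^{-1}\rangle,\qquad V_j=\langle M_{ji}^{-1}\rangle,\qquad V_k=\langle M_{ki}^{-1}\rangle .$$
Here $\dim V_i=2$, because $P_{ijk}+P_{ikj}=M_{ii}\ne0$. At $T_j$, after multiplication on the right by $M_{ji}$, the signal is $\langle M_{jj}\rangle$ and the interference is $\langle P_{jik},P_{jki}\rangle$. These meet only in 0, since $j\notin\mathcal B$. Destination $T_k$ is symmetric.

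At $T_i$ the interference is $\langle1\rangle$ and the signal is $\langle1+u,1+u^{-1}\rangle$, where $u=P_{ijk}P_{ikj}^{-1}$. The signal space contains 1 only if $u^2+u+1=0$. In that case $u$ would have order zero, and its constant coefficient would be a root of $x^2+x+1$ in $\Omega$. There is no such root, since $\Omega$ is a field of rational functions over $\mathbb F_2$. So the chain is a pattern, with loads at most $(3,3,3)$.

The following lists complete the proof.

| $\mathcal B$ | $c/n$, in the order $(i,j,k)$ | Patterns |
|---|---|---|
| $\emptyset$ | $(1,1,1)/2$ | those of Lemma 3, by Lemma 5(b) |
| $\{i\}$ | $(2,1,1)/3$ | the chain |
| $\{i,j\}$ | $(2,2,1)/4$ | the pair $\{i,j\}$ and the star at $k$ |
| $\{1,2,3\}$ | $(2,2,2)/5$ | the three pairs |

∎

In particular, the symmetric capacity is 1/2 if no coupling relation holds, 1/3 if a simple relation holds, and 2/5 otherwise. These are the values found in [8] for linear precoding without delays. With random LEKs, they cannot be raised by nonlinear codes, by delays, or by redrawing the LEKs in every slot.

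### C. Four or More Sessions

With four sessions, a commutative identity need not survive in the fast regime.

*Theorem 4:* For every $K\ge4$ there is a network, with link delays in $\{1,2\}$, in which PBNA is feasible in the fast regime and infeasible in the slow regime. If all its delays are set to zero, PBNA is infeasible in both regimes.

*Proof:* Take two links $e,f$ with no common endpoint, and add the following links:

- $a_i$ from $S_i$ to $\mathrm{tail}(e)$, and $b_i$ from $\mathrm{head}(e)$ to $T_i$, for $i\in\{1,2,3\}$;
- $a_i'$ from $S_i$ to $\mathrm{tail}(f)$, and $b_i'$ from $\mathrm{head}(f)$ to $T_i$, for $i\in\{1,2,4\}$;
- a direct link from $S_i$ to $T_j$ for $(i,j)=(3,4)$, for $(i,j)=(4,3)$, and whenever $\max(i,j)>4$.

Links $a_2$ and $b_1'$ have delay 2, and all other links have delay 1. Every source reaches every destination. Put
$$x_i=M(s_i,e),\quad y_j=M(e,t_j),\quad z_i=M(s_i,f),\quad w_j=M(f,t_j).$$
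Each nonzero one of these is a monomial times $D^2$, except that $x_2$ and $w_1$ are monomials times $D^3$. Apart from the direct links, $M_{ij}=y_jx_i+w_jz_i$, where $x_4=y_4=z_3=w_3=0$.

*Slow regime:* The operators commute. Hence $M_{13}M_{32}/M_{33}=y_2x_1$ and $M_{14}M_{42}/M_{44}=w_2z_1$, and similarly with 1 and 2 exchanged. After normalization we obtain
$$G_{12}=\frac{G_{13}G_{32}}{G_{33}}+\frac{G_{14}G_{42}}{G_{44}},\qquad G_{21}=\frac{G_{23}G_{31}}{G_{33}}+\frac{G_{24}G_{41}}{G_{44}} .$$
This is a linear system over $L$ in $G_{33}^{-1}$ and $G_{44}^{-1}$. Its determinant is a nonzero multiple of $x_1y_2z_2w_1+x_2y_1z_1w_2\ne0$. So $G_{33}\in L$, and PBNA is infeasible by Theorem 2. If all delays are zero, the $M_{ij}$ commute in the fast regime too, and the same computation applies.

*Fast regime:* We construct a derivation that annihilates the interfering operators and none of the desired ones. Let $\lambda_t,\lambda_t'\in\Omega$, $t\in\mathbb Z$, be nonzero elements to be chosen below. Define a derivation $\partial$ of $\Omega$ by
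$$\partial\varepsilon^{(t)}_{(a_i,e)}=\lambda_t\,\varepsilon^{(t)}_{(a_i,e)},\qquad \partial\varepsilon^{(t)}_{(a_i',f)}=\lambda'_t\,\varepsilon^{(t)}_{(a_i',f)}\qquad(i=1,2),$$
$$\partial\varepsilon^{(t+1)}_{(e,b_3)}=\lambda_t\,\varepsilon^{(t+1)}_{(e,b_3)},\qquad \partial\varepsilon^{(t+1)}_{(f,b_4')}=\lambda'_t\,\varepsilon^{(t+1)}_{(f,b_4')}.$$
For $j>4$, set $\partial\varepsilon_a^{(t)}=\varepsilon_a^{(t)}$ on the first arc $a$ of the path from $s_j$ to $t_j$. On all other variables set $\partial=0$.

Applied entrywise, $\partial$ is a derivation of the ring of $\mathbb Z\times\mathbb Z$ matrices over $\Omega$ that vanish above some diagonal. This ring contains $\mathcal D$. The elements of $\mathcal D$ annihilated by $\partial$ form a division subring $\mathcal D_0$.

With $\Lambda=\mathrm{diag}(\lambda_t)$ and $\Lambda'=\mathrm{diag}(\lambda_t')$, we have
$$\partial x_i=\Lambda x_i,\quad\partial z_i=\Lambda'z_i\quad(i=1,2),\qquad \partial y_3=y_3\Lambda,\quad\partial w_4=w_4\Lambda' .$$
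The remaining $x_i,y_j,z_i,w_j$ are annihilated. In characteristic 2 it follows that $\partial M_{ij}=0$ for all $i\ne j$, except possibly for
$$\partial M_{12}=y_2\Lambda x_1+w_2\Lambda'z_1,\qquad\partial M_{21}=y_1\Lambda x_2+w_1\Lambda'z_2 .$$
Each of these two matrices is supported on one diagonal. The entry of the first in position $(t+2,t-2)$, and that of the second in position $(t+3,t-2)$, have the forms
$$A_t\lambda_t+B_t\lambda_t'\qquad\text{and}\qquad A'_t\lambda_{t+1}+B'_t\lambda_t',$$
where $A_t,B_t,A_t',B_t'$ are nonzero monomials. Because of the delays, setting these entries to zero gives a recursion in $t$. Starting from $\lambda_0=1$, it determines nonzero $\lambda_t,\lambda'_t$ for all $t\in\mathbb Z$. With this choice, every $M_{ij}$ with $i\ne j$ lies in $\mathcal D_0$. So do all the $\alpha_i$ and $\beta_j$, and all of $L$.

On the other hand, $\partial M_{33}=y_3\Lambda x_3$ and $\partial M_{44}=w_4\Lambda'z_4$ are nonzero, and $\partial M_{jj}=M_{jj}$ for $j>4$. For $j=1,2$, the two terms of $\partial M_{jj}=y_j\Lambda x_j+w_j\Lambda'z_j$ are nonzero and lie on different diagonals. So no $M_{jj}=\beta_jG_{jj}\alpha_j$ lies in $\mathcal D_0$, and hence no $G_{jj}$ lies in $L$. By Theorem 2, PBNA is feasible. ∎

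## V. CONCLUSION

For fully connected three-session acyclic networks with random LEKs over large fields of characteristic 2, the coupling relations of Meng et al. determine the entire capacity region. Delays and time variation do not change it. Time-invariant LEKs attain it if the precoders are allowed to be linear over $\mathbb F_2$ only. From four sessions on, delays together with LEKs redrawn in every slot can make rate 1/2 achievable when it is not achievable with long blocks.

The outer bounds concern random LEKs. They do not limit codes whose LEKs are designed for the network, such as routing. The scheme may need long frames and large fields, and we have not tried to minimize either. For $K\ge4$ the condition of Theorem 2 is exact, but we do not have an algorithm that tests it in the fast regime. We also do not know whether, for $K\ge4$, feasibility in the slow regime always implies feasibility in the fast regime.

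## REFERENCES

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[3] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] V. R. Cadambe and S. A. Jafar, "Interference alignment and the degrees of freedom for the K user interference channel," arXiv:0707.0323.

[5] A. Das, S. Vishwanath, S. Jafar and A. Markopoulou, "Network coding for multiple unicasts: An interference alignment approach," arXiv:1008.0235.

[6] C. Meng, A. Ramakrishnan, A. Markopoulou and S. A. Jafar, "On the feasibility of precoding-based network alignment for three unicast sessions," arXiv:1202.3405.

[7] J. Han, C.-C. Wang and N. B. Shroff, "Graph-theoretic characterization of the feasibility of the precoding-based 3-unicast interference alignment scheme," arXiv:1305.0503.

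[8] C. Meng, A. K. Das, A. Ramakrishnan, S. A. Jafar, A. Markopoulou and S. Vishwanath, "Precoding-based network alignment for three unicast sessions," arXiv:1305.0868.

[9] T. D. Bavirisetti, G. Abhinav, K. Prasad and B. S. Rajan, "A transform approach to linear network coding for acyclic networks with delay," arXiv:1103.3882.

[10] A. Ganesan, T. D. Bavirisetti and B. S. Rajan, "On the feasibility of network alignment for three-source three-destination multiple unicast networks with delays," arXiv:1203.5915.

[11] T. D. Bavirisetti, A. Ganesan, K. Prasad and B. S. Rajan, "Precoding based network alignment using transform approach for acyclic networks with delay," arXiv:1310.2809.

[12] S. R. Krishnamurthy and S. A. Jafar, "On the capacity of the finite field counterparts of wireless interference networks," arXiv:1304.7745.

[13] A. S. Motahari, S. Oveis Gharan, M.-A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

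[14] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[15] R. Gül, D. Stotz, S. A. Jafar, H. Bölcskei and S. Shamai, "Canonical conditions for K/2 degrees of freedom," arXiv:2006.02310.

[16] G. Elek, "The amenability and non-amenability of skew fields," arXiv:math/0311375.

[17] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.
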